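# The Exchange Rate between Local Steps and Gradient Compression: A Sharp Threshold for Federated Averaging with Top-$k$

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) saves communication by taking $\tau$ local steps per round and uploading only the $k=\delta d$ largest coordinates of each update. The WingsFL paper proposed that the two are coupled through $2^\tau/\delta^2$. We determine the coupling for convex objectives, up to absolute constants and for every profile $L_1,\dots,L_d$ of coordinate-wise smoothness constants. At stepsize $\gamma$, the critical message size is
$$\mathrm{df}(\gamma\tau)=\sum_{j=1}^d\min\{1,\gamma\tau L_j\}.$$
Above a constant multiple of this number, unmodified FedAVG with Top-$k$ and error feedback keeps the optimization rate of uncompressed FedAVG, with an explicit addition to its error floor. Below one twelfth of it, the method diverges on a strongly convex quadratic, even with identical workers. The curve is concave in $\tau$, so it is never exponential. The same message size also suffices for acceleration. With drift correction and exact gradients, arbitrarily heterogeneous problems with condition number $\kappa$ are solved in $O(\sqrt\kappa\log(1/\epsilon))$ rounds, with no factor of $1/\delta$.

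## 1 Introduction

Communication often limits the speed of FL. FedAVG (McMahan et al., 2017) makes messages rare by running $\tau$ local steps between them. Top-$k$ sparsification with error feedback (Seide et al., 2014; Stich et al., 2018) makes them short. Following the WingsFL paper (Anonymous), we call their combination FedAVG-GC.

Tuning FedAVG-GC requires an exchange rate between $\tau$ and $\delta$. WingsFL reads one from an upper bound and minimizes training time along a level set of $2^\tau/\delta^2$. That bound requires $\gamma\tau L\lesssim\delta\,2^{-\tau/2}$, so a whole round makes less progress than one ordinary gradient step. Other analyses are polynomial in $\tau$, but they lose powers of $1/\delta$ and are informative only when $\gamma\tau L\lesssim1$. This leaves two questions. 1) How many coordinates does a round of $\tau$ local steps really need? 2) Can local steps and Top-$k$ deliver their savings together?

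For the first question, the answer is one coordinate for each direction that can be fully fitted within a round, and a proportional fraction of a coordinate for each remaining direction. Once a direction is fitted, further local steps add nothing to its cost. We prove that this count is both sufficient and necessary.

For the second question, we give a drift-corrected method with the same message size. For every $\tau\le\sqrt\kappa$, one of its rounds makes the progress guaranteed for order $\tau$ steps of centralized gradient descent.

Our contributions are the following:

- We prove convergence bounds for FedAVG-GC when $k\ge C\,\mathrm{df}(\gamma\tau)$, including the regime $\gamma\tau L\gg1$ (Theorems 1 and 2).
- We prove divergence when $k\le\mathrm{df}(\gamma\tau)/12$, for every profile and every $\tau$ (Theorem 3).
- We obtain local-training acceleration with Top-$k$ under arbitrary heterogeneity (Theorem 4). To our knowledge, this is the first such result for Top-$k$ that loses only a constant factor in rounds.

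## 2 Preliminaries

### 2.1 Federated Learning

There are $n$ workers with weights $p_i>0$ summing to one. They minimize $f=\sum_ip_if_i$ over $\mathbb R^d$. We assume that $f$ has a minimizer $x^*$, and put $f^*=f(x^*)$ and $r_0=\|x_0-x^*\|$.

A bar denotes the $p$-weighted average over workers. We write $\|w\|_M^2=w^\top Mw$, and $w_S$ for the restriction of $w$ to a coordinate set $S$. The symbols $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Infrequent Communication and Gradient Compression

The operator $\mathrm{Top}_k$ keeps $k$ entries of largest magnitude, with arbitrary tie-breaking. It is the identity when $k\ge d$. Starting from $e_0^i=0$, round $T$ of FedAVG-GC is
$$
\begin{aligned}
&x^i_{T,0}=x_T,\qquad x^i_{T,s+1}=x^i_{T,s}-\gamma g^i_{T,s}\quad(0\le s<\tau),\qquad \Delta^i_T=x_T-x^i_{T,\tau},\\
&m^i_T=\mathrm{Top}_k(e^i_T+\Delta^i_T),\qquad e^i_{T+1}=e^i_T+\Delta^i_T-m^i_T,\qquad x_{T+1}=x_T-\bar m_T .
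\end{aligned}\tag{1}
$$
This is Algorithm 3 of the WingsFL paper, with $\gamma$ absorbed into $\Delta$ and $e$. As in that paper, we count uplink traffic only.

## 3 Theoretical Analysis of FedAVG-GC

### 3.1 Regular Assumptions

**Assumption 1** (Convexity and smoothness). Let $D=\mathrm{diag}(L_1,\dots,L_d)$ with $L=L_1\ge\dots\ge L_d>0$. Each $f_i$ is convex and differentiable, and for all $x,y$,
$$f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\tfrac12\|y-x\|_D^2 .$$

Ordinary $L$-smoothness is the case $D=LI$. The functions need not be separable, and no algorithm below is told which coordinate has which constant.

**Assumption 2** (Gradient noise). We have $g^i_{T,s}=\nabla f_i(x^i_{T,s})+\xi^i_{T,s}$. Given the past, the noises are independent across workers, centered, and satisfy $\mathbb E\|\xi^i_{T,s}\|^2\le\sigma^2$.

**Assumption 3** (Data heterogeneity; used only in Theorem 2). For all $x$,
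$$\sum_ip_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2+\beta^2\|\nabla f(x)\|^2.$$

For equal weights, this is the heterogeneity assumption of WingsFL with $Z^2=1+\beta^2$. We also define
$$g_i^*=\nabla f_i(x^*),\qquad \Gamma=\sum_ip_i\|g_i^*\|_{D^{-1}}^2,\qquad \Gamma_0=f^*-\sum_ip_i\inf f_i .$$
Lemma 1 gives $\Gamma\le2\Gamma_0$.

### 3.2 Theoretical Framework

Define the *local horizon*, the *degrees of freedom* and the *load* by
$$t=\gamma\tau,\qquad \mathrm{df}=\mathrm{df}(t)=\sum_j\min\{1,tL_j\},\qquad \rho=\mathrm{df}/k .$$
Call $J=\{j:tL_j>1\}$ the *stiff* coordinates and its complement $S$ the *soft* coordinates.

The two groups need different arguments. Soft coordinates may be numerous, but their updates have small $\ell_1$ norm. Stiff coordinates may have large updates, but they occupy at most $\mathrm{df}$ of the $k$ slots. Thus the soft updates alone control the largest entry of the error memory.

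The remaining difficulty is the effect of that memory on the next round. Bounding it by smoothness would cost $t\sum_jL_j$, which is linear in $\tau$. Lemma 5 instead compares each round with a shifted iterate of the preceding round. This caps the cost of each stiff coordinate at one.

### 3.3 Convergence and Divergence of FedAVG-GC

**Theorem 1** (Arbitrary convex workers). *Let Assumptions 1 and 2 hold, with $\Gamma_0<\infty$. If $\gamma\le1/(4L)$ and $\rho\le c$, then for all $\tau,R\ge1$,*
$$\frac1{\tau R}\sum_{T<R}\sum_{s<\tau}\sum_ip_i\big(\mathbb Ef_i(x^i_{T,s})-\inf f_i\big)\le C\Big(\frac{r_0^2}{\gamma\tau R}+\gamma\sigma^2+\Gamma_0\Big).$$

**Theorem 2** (Convex convergence rate). *Let Assumptions 1–3 hold. Suppose $\gamma\le1/(4L)$, $\beta\gamma\tau L\le1/7$ and $\rho\le c$. Draw $x_{\rm out}$ uniformly from the points $\bar x_{T,s}$ with $T<R$ and $s<\tau$. Then*
$$\mathbb Ef(x_{\rm out})-f^*\le C\Big(\frac{r_0^2}{\gamma\tau R}+\mathcal E+\rho\gamma\sigma^2+\rho^2\Gamma\Big),$$
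*where*
$$\mathcal E=\gamma\sigma^2\sum_ip_i^2+L\gamma^2(\tau\sigma^2+\tau^2\zeta^2).$$

The first two terms form the standard bound for uncompressed FedAVG (Woodworth et al., 2020). Forming $x_{\rm out}$ takes one final dense upload.

**Theorem 3** (Divergence). *Fix any profile, any weights, any $\tau\ge1$ and any $0<\gamma\le1/L$. Suppose $1\le k\le\mathrm{df}/12$. There are a strongly convex quadratic $f$ satisfying Assumption 1 and a number $\lambda>1$ with the following property. Let every worker hold $f$, with independent $N(0,\sigma^2I/d)$ gradient noise. For every $\sigma>0$ and every $x_0$,*
$$\sup_T\|x_T\|=\infty\ \text{ almost surely},\qquad \liminf_{T\to\infty}\lambda^{-2T}\big(\mathbb Ef(x_T)-f^*\big)>0 .$$

Call $(\gamma,\tau,k)$ *stable* for a profile if $\sup_R\frac1R\sum_{T<R}\mathbb Ef(x_T)<\infty$ on every instance that satisfies Assumptions 1 and 2 and has $\Gamma_0<\infty$.

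**Corollary 1** (Sharp threshold). *For every profile, every $\tau$ and every $\gamma\le1/(4L)$, FedAVG-GC is stable if $k\ge C\,\mathrm{df}(\gamma\tau)$ and unstable if $1\le k\le\mathrm{df}(\gamma\tau)/12$.*

*Proof.* For stability, keep the terms with $s=0$ in Theorem 1. Instability follows from Theorem 3. ∎

### 3.4 Analysis of the Threshold

**Remark 1** (The coupling is concave). Halving $\tau$ divides $\mathrm{df}$ by at most two. Along a level set of $2^\tau/\delta^2$, it divides $k$ by $2^{\tau/4}$, so the load grows by a factor of at least $2^{\tau/4-1}$. At a fixed stepsize, one such level set can therefore contain both stable and unstable settings. This does not contradict the WingsFL theorems, whose stepsize is exponentially small. It shows that their coupling term is not the exchange rate of the algorithm.

**Remark 2** (Flat profile). If $D=LI$ and $\gamma\tau L\le1$, then $\rho=\gamma\tau L/\delta$. The compression terms in Theorem 2 are then at most $L\gamma^2(\tau\sigma^2/\delta+\tau^2\zeta^2/\delta^2)$, the familiar polynomial form.

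**Remark 3** (Fluctuating bandwidth). Theorems 1, 2 and 4 remain valid if each worker sends its $k_T^i\ge k$ largest entries, with $k_T^i$ chosen during the run. Their proofs use the compressor only through Lemma 3, which allows this.

## 4 Joint Optimization of Local Steps and Compression

Heterogeneous data leave an error floor in FedAVG-GC. Algorithm 1 removes it with the same order of message size. A local vector $u^i$ corrects the drift of the local steps. A shift $h^i$ learns the part of the update that persists at the optimum.

---

**Algorithm 1: Drift-corrected FedAVG-GC**

**Input:** $x_0,\gamma,\tau,k,\mu$. Set $t=\gamma\tau$, $\alpha=t\mu$ and $u^i=h^i=e^i=0$. A superscript $+$ denotes the next round.

**Worker $i$** (index omitted), on receiving $x$:

1. Set $q_0=u$. For $s=0,\dots,\tau-1$, compute
$$y_s=x-t(q_s-u),\qquad g_s=\nabla f_i(y_s),\qquad q_{s+1}=\frac{\tau q_s+g_s}{\tau+1}.$$
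2. Set $\hat g=\frac1\tau\sum_{s<\tau}g_s$, $\ u^+=\frac1\tau\sum_{s=1}^\tau q_s$ and $\Delta=t(\hat g+u^+-u)$.
3. Upload $m=\mathrm{Top}_k(e+\Delta-h)$. Set $e^+=e+\Delta-h-m$ and $h^+=h+\alpha m$.

**Server:** set $x^+=x-(\bar h+\bar m)/8$ and $\bar h^+=\bar h+\alpha\bar m$, and broadcast $x^+$.

---

**Theorem 4** (Acceleration with Top-$k$). *Let Assumption 1 hold and let every $f_i$ be $\mu$-strongly convex. If $\gamma\le1/L$, $\gamma\tau\le1/\sqrt{\mu L}$ and $\rho\le10^{-3}$, then Algorithm 1 satisfies*
$$\|x_T-x^*\|^2\le C\exp(-c\,\mu\gamma\tau T)\,\big(r_0^2+\Gamma/\mu\big).$$

To convert this into time, let $t_{\rm comp}$ bound every worker's time per gradient. Let $t_{\rm lat}$ bound the latency and selection time per round, and let every link carry at least $b$ coordinates per second. Take $\kappa=L/\mu$, $\gamma=1/L$, $\tau\le\sqrt\kappa$ and $k=\lceil1000\,\mathrm{df}(\tau/L)\rceil$. Reducing the bound by a factor $\epsilon$ then takes time
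$$O\bigg(\Big[\kappa\,t_{\rm comp}+\frac\kappa\tau\,t_{\rm lat}+\frac1b\sum_j\min\Big\{\frac\kappa\tau,\frac{L_j}\mu\Big\}\Big]\log\frac1\epsilon\bigg).\tag{2}$$
Every term is nonincreasing in $\tau$. The choice $\tau=\lfloor\sqrt\kappa\rfloor$ therefore minimizes (2) for all devices and networks at once, without a search that depends on the bandwidth.

## 5 Evaluation on Model Profiles

We evaluate the bounds analytically and report no experiments. Table 1 shows that no formula in $\tau$ and $\delta$ alone describes the coupling. Decaying profiles arise, for example, in linear models with a 1-smooth loss and $r$-sparse features in $[-1,1]$. If feature $j$ occurs in at most a fraction $\pi_j$ of each worker's samples, Cauchy–Schwarz allows $L_j=r\pi_j$.

Table 1: Order of the critical message size.

| Profile | Range | Critical $k$ |
|---|---|---|
| $L_j=L$ | $\gamma\tau L\le1$ | $d\gamma\tau L$ |
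| $L_j=Lj^{-a}$, fixed $a>1$ | $1\le\gamma\tau L\le d^a$ | $(\gamma\tau L)^{1/a}$ |
| $L_j=L2^{1-j}$ | $1\le\gamma\tau L\le2^d$ | $1+\log(\gamma\tau L)$ |

Table 2 applies Theorem 4 with $L_j=L/j^2$ and $\kappa=d^2$. All rows use the same order of gradient evaluations. The joint guarantee on traffic is polynomially better than the guarantee for either strategy alone.

Table 2: Costs per worker, omitting constants and $\log(1/\epsilon)$.

| Strategy | $\tau$ | $k$ | Rounds | Coordinates sent |
|---|---|---|---|---|
| Neither | $1$ | $d$ | $d^2$ | $d^3$ |
| Compression only | $1$ | $1$ | $d^2$ | $d^2$ |
| Local steps only | $d$ | $d$ | $d$ | $d^2$ |
| Both | $d$ | $\sqrt d$ | $d$ | $d^{3/2}$ |

## 6 Related Work

**Error Feedback with Local Steps.** Virtual iterates for both mechanisms appear in Stich and Karimireddy (2020). Basu et al. (2019), Li and Li (2023), Redie et al. (2026) and WingsFL analyze their combination, treating Top-$k$ as a generic contraction. Berg Thomsen et al. (2026) develop tight worst-case analyses of error feedback under the contraction model. That model cannot distinguish the profiles in Table 1.

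**Structure That Helps Compression.** Sahu et al. (2021) exploit the absolute error bound of hard thresholding, whose message size is variable. Richtárik et al. (2023) show that EF21 with Top-$k$ benefits from rare features. Safaryan et al. (2021) build unbiased compressors from known smoothness matrices. When the $L_j$ are known, accelerated coordinate sampling uses $\tilde O(\sum_j\sqrt{L_j/\mu})$ coordinate updates (Allen-Zhu et al., 2016). This can be below the traffic in (2), so we do not claim that (2) is optimal among all protocols.

**Accelerated Local Training.** ProxSkip (Mishchenko et al., 2022) and the primal–dual method of Sadiev et al. (2022) reach $\tilde O(\sqrt\kappa)$ rounds with dense messages. LoCoDL and BiCoLoR (Condat et al., 2024; 2026) add unbiased compression, with round counts that grow with its variance. Algorithm 1 is built from known components: a primal–dual outer step, a sliding inner loop (Lan, 2016), and a learned shift as in DIANA (Mishchenko et al., 2019) and EControl (Gao et al., 2024).

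**Other Ideas Used.** The trace of $I-(I-\gamma D)^\tau$ is comparable to $\mathrm{df}$. It is the usual degrees of freedom of early-stopped least-squares boosting (see Bühlmann and Yu, 2003). Comparing SGD with its own earlier iterates follows Shamir and Zhang (2013). The schedule in Theorem 3 is a power-of-two pinwheel schedule (Holte et al., 1989).

## 7 Conclusion

For convex objectives, local steps and Top-$k$ are coupled through the load $\mathrm{df}(\gamma\tau)/k$. A small constant load makes FedAVG-GC stable, and a large constant load makes it unstable. A small load also permits accelerated exact convergence after drift correction. We have not determined the exact critical constant, the threshold for nonconvex objectives, or a stochastic version of Theorem 4.

## A Detailed Proof

### A.1 Technical Results

All iterates have finite second moments, because the gradients are Lipschitz and $\mathrm{Top}_k$ does not increase norms.

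**Lemma 1.** *Let $\psi$ satisfy Assumption 1, and put $\mathcal B(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$. Then*
$$\|\nabla\psi(x)-\nabla\psi(y)\|^2_{D^{-1}}\le\min\big\{2\mathcal B(x,y),\ \langle\nabla\psi(x)-\nabla\psi(y),x-y\rangle\big\}\le L\|x-y\|^2.$$
*The map $x\mapsto x-\gamma\nabla\psi(x)$ is nonexpansive for $\gamma\le1/L$. If $\psi\ge0$, then $\|\nabla\psi(x)\|^2_{D^{-1}}\le2\psi(x)$ and $\psi(x+w)\le2\psi(x)+\|w\|_D^2$.*

*Proof.* The display is Theorem 2.1.5 of Nesterov (2018) in the variables $D^{1/2}x$, and it implies nonexpansiveness. For $\psi\ge0$, minimize the quadratic upper bound to get the gradient estimate. Then apply Young's inequality to the linear term of that upper bound. ∎

Define the seminorm $\|w\|_\star^2=\sum_{j\in S}w_j^2/(tL_j)$.

**Lemma 2.** *For all vectors $w,a_0,\dots,a_{\tau-1}$,*
$$\|w_S\|\le\|w\|_\star,\qquad\|w_S\|_1^2\le\mathrm{df}\,\|w\|_\star^2,\qquad\|w\|_1^2\le\mathrm{df}\,(\|w\|^2+\|w\|_\star^2),\tag{3}$$
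$$\|w_J\|^2+t\|w_S\|_D^2\le\mathrm{df}\,\|w\|_\infty^2,\tag{4}$$
$$\Big\|\gamma\sum_sa_s\Big\|_\star^2\le\frac1\tau\sum_s\|ta_s\|_\star^2\le\gamma\sum_s\|a_s\|_{D^{-1}}^2.\tag{5}$$

*Proof.* Use $\mathrm{df}=|J|+\sum_{j\in S}tL_j$, the bound $tL_j\le1$ on $S$, and Cauchy–Schwarz. ∎

**Lemma 3.** *Let $e^+=v-\mathrm{Top}_{k'}(v)$ with $k'\ge k$. If a coordinate set $S'$ omits at most $k/2$ coordinates, then*
$$\|e^+_{S'}\|^2+\tfrac k2\|e^+\|_\infty^2\le\|v_{S'}\|^2.$$

*Proof.* If $k'\ge d$, then $e^+=0$. Otherwise at least $k/2$ transmitted entries lie in $S'$, and each has magnitude at least $\|e^+\|_\infty$. ∎

### A.2 Key Lemmas to Prove Theorems 1 and 2

We omit the round index when it is fixed. Put $v_s=\sum_ip_i\mathbb E\|x_s^i-\bar x_s\|^2$.

**Lemma 4** (One local step). *If $\gamma\le1/(4L)$ and $u$ is determined before the noise of step $s$ is drawn, then*
$$\mathbb E\|\bar x_{s+1}-u\|^2\le\mathbb E\|\bar x_s-u\|^2-\gamma\,\mathbb E[f(\bar x_s)-f^*]+2\gamma\,\mathbb E[f(u)-f^*]+2\gamma Lv_s+\gamma^2\sigma^2\sum_ip_i^2.$$
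*The same holds for the iterates of worker $i$ alone, with $f_i$, $\inf f_i$, $0$ and $1$ in place of $f$, $f^*$, $v_s$ and $\sum_i p_i^2$.*

*Proof.* Let $G=\sum_ip_i\nabla f_i(x^i_s)$. Convexity and smoothness give
$$\mathbb E\langle G,\bar x_s-u\rangle\ge\mathbb E[f(\bar x_s)-f(u)]-\tfrac L2v_s,\qquad\mathbb E\|G\|^2\le4L\,\mathbb E[f(\bar x_s)-f^*]+2L^2v_s.$$
Expand the square and use $\gamma L\le1/4$. The last claim is the case $n=1$, whose proof does not need the infimum to be attained. ∎

Let $\psi\ge0$ satisfy Assumption 1. Call a sequence $z_0,\dots,z_\tau$ generated in one round *$(\psi,N)$-descending* if
$$\mathbb E\|z_\tau-u\|^2\le\mathbb E\|z_s-u\|^2+2t\,\mathbb E\psi(u)+N$$
for every $s<\tau$ and every $u$ determined before step $s$.

**Lemma 5** (Displacement in a round). *Let $z$ be $(\psi,N)$-descending. For every $u$ known at the start of the round,*
$$\mathbb E\|z_\tau-z_0\|^2\le4\mathbb E\|z_0-u\|^2+4t\,\mathbb E\psi(u)+2N.\tag{6}$$
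*Suppose also that a sequence $z'$ from the preceding round is $(\psi,N')$-descending, and that $z_0=z'_\tau+a+\varepsilon$ with $a,\varepsilon$ known at the start of the round. Then*
$$\mathbb E\|z_\tau-z_0\|^2\le32\gamma\sum_{s<\tau}\mathbb E\psi(z'_s)+12\big(\mathbb E\|a\|^2+\mathrm{df}\,\mathbb E\|\varepsilon\|_\infty^2+N'\big)+2N.\tag{7}$$

*Proof.* Inequality (6) follows from $\|z_\tau-z_0\|^2\le2\|z_\tau-u\|^2+2\|z_0-u\|^2$.

For (7), fix $s<\tau$ and take $u=z'_s+\varepsilon_S$. Then
$$z_0-u=(z'_\tau-z'_s)+a+\varepsilon_J,\qquad\psi(u)\le2\psi(z'_s)+\|\varepsilon_S\|_D^2.$$
The descending property of $z'$, with comparator $z'_s$, gives $\mathbb E\|z'_\tau-z'_s\|^2\le2t\,\mathbb E\psi(z'_s)+N'$. Substitute these bounds into (6), apply (4), and average over $s$. ∎

Decompose each update as $\Delta^i_T=tg_i^*+w^i_T+\nu^i_T$, where
$$w^i_T=\gamma\sum_s\big(\nabla f_i(x^i_{T,s})-g_i^*\big),\qquad\nu^i_T=\gamma\sum_s\xi^i_{T,s}.$$
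Given the start of the round, $\nu^i_T$ is centered and has second moment at most $t\gamma\sigma^2$. Define
$$M=\mathrm{df}\sum_{T=0}^R\sum_ip_i\mathbb E\|e^i_T\|_\infty^2,\qquad\varepsilon_T=\bar e_T-\bar e_{T-1}.$$
By (1),
$$x_T=\bar x_{T-1,\tau}+\varepsilon_T,\qquad\mathrm{df}\sum_{T=1}^{R}\mathbb E\|\varepsilon_T\|_\infty^2\le4M.\tag{8}$$

**Lemma 6** (Absorbing the compression error). *Suppose $\mathcal D,\mathcal N\ge0$ and an absolute constant $C_0$ satisfy*

- *(a) $\sum_{T<R}\mathbb E\big[\|\bar x_{T,\tau}-x^*\|^2-\|x_T-x^*\|^2\big]\le\mathcal N-\mathcal D$;*
- *(b) $\sum_{T<R}\sum_ip_i\mathbb E\|w^i_T\|_\star^2\le C_0(\mathcal D+\mathcal N)$;*
- *(c) $\sum_{T<R}\mathbb E\|\bar w_T\|^2\le C_0(r_0^2+\mathcal D+\mathcal N+M)$.*

*If $\rho\le c$, then $\mathcal D\le C\big(r_0^2+\mathcal N+Rt(\rho\gamma\sigma^2+\rho^2\Gamma)\big)$.*

*Proof.* We first bound $M$. Assume $\rho\le1/4$. Form $S_i$ by deleting from $S$ the $\lfloor k/4\rfloor$ coordinates where $|g_i^*|$ is largest, or all of $S$ if it has fewer. Then $S_i$ omits at most $k/2$ coordinates, and by (3),
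$$\|(tg_i^*)_{S_i}\|^2\le\tfrac4k\|(tg_i^*)_S\|_1^2\le4\rho\|tg_i^*\|_\star^2.$$
Apply Lemma 3 to $v=e^i_T+\Delta^i_T$ and expand the square. The inner product of $e^i_T$ with the noise has mean zero. Omitting indices, the other terms satisfy
$$2\langle e_{S_i},tg^*+w\rangle\le\tfrac k4\|e\|_\infty^2+8\rho\big(\|tg^*\|_\star^2+\|w\|_\star^2\big),$$
$$\|\Delta_{S_i}\|^2\le12\rho\|tg^*\|_\star^2+3\|w\|_\star^2+3\|\nu\|^2.$$
Sum over rounds, using $e_0^i=0$, and average over workers. Since $\sum_ip_i\|tg_i^*\|_\star^2\le t\Gamma$, condition (b) gives
$$M\le4\rho\big[5C_0(\mathcal D+\mathcal N)+Rt(3\gamma\sigma^2+20\rho\Gamma)\big].\tag{9}$$

Next we bound $\mathcal D$. The virtual iterate $\tilde x_T=x_T-\bar e_T$ satisfies $\tilde x_{T+1}=\bar x_{T,\tau}-\bar e_T$. Hence
$$\|\tilde x_{T+1}-x^*\|^2-\|\tilde x_T-x^*\|^2=\|\bar x_{T,\tau}-x^*\|^2-\|x_T-x^*\|^2+2\langle\bar e_T,\bar\Delta_T\rangle.$$
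Because $\sum_ip_ig_i^*=0$, the last term has the same mean as $2\langle\bar e_T,\bar w_T\rangle$. By (3),
$$2\langle\bar e_T,\bar w_T\rangle\le4C_0\,\mathrm{df}\,\|\bar e_T\|_\infty^2+\frac{\|\bar w_T\|^2+\|\bar w_T\|_\star^2}{4C_0}.$$
Summing and using (a)–(c) yields $\mathcal D\le3r_0^2+3\mathcal N+(8C_0+1)M$. Insert (9). For a sufficiently small absolute $c$, the multiple of $\mathcal D$ on the right is at most $\mathcal D/2$, and the claim follows. ∎

**Proof of Theorem 1.** Put $\psi_i=f_i-\inf f_i$, so that $\sum_ip_i\psi_i(x^*)=\Gamma_0$. We verify the conditions of Lemma 6 for
$$\mathcal D=\sum_{T<R}\sum_ip_i\,\mathbb E\Big[\gamma\sum_{s<\tau}\psi_i(x^i_{T,s})+\|x^i_{T,\tau}-\bar x_{T,\tau}\|^2\Big],\qquad\mathcal N=Rt(2\Gamma_0+\gamma\sigma^2).$$

For (a), sum the single-worker form of Lemma 4 with $u=x^*$, and use
$$\sum_ip_i\|x^i_\tau-x^*\|^2=\|\bar x_\tau-x^*\|^2+\sum_ip_i\|x^i_\tau-\bar x_\tau\|^2.$$

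For (b), combine (5) with $\|\nabla f_i(x)-g_i^*\|_{D^{-1}}^2\le4\psi_i(x)+4\psi_i(x^*)$.

For (c), Lemma 4 shows that the iterates of worker $i$ are $(\psi_i,t\gamma\sigma^2)$-descending. In round $0$, use (6) with $u=x^*$. In later rounds, use (7) with $a=\bar x_{T-1,\tau}-x^i_{T-1,\tau}$ and $\varepsilon=\varepsilon_T$. By (8),
$$\sum_{T<R}\sum_ip_i\mathbb E\|\Delta^i_T\|^2\le C(r_0^2+\mathcal D+\mathcal N+M).$$
Since $\bar w_T=\bar\Delta_T-\bar\nu_T$, condition (c) follows.

Apply Lemma 6, use $\Gamma\le2\Gamma_0$, and divide by $Rt$. ∎

**Proof of Theorem 2.** For round $T$, put
$$F_T=\gamma\sum_{s<\tau}\mathbb E[f(\bar x_{T,s})-f^*],\qquad V_T=\gamma L\sum_{s<\tau}v_s.$$
The weighted variance of the points $x^i_{s+1}$ is at most their mean squared distance from $\bar x_s-\gamma\nabla f(\bar x_s)$. Nonexpansiveness, Young's inequality and Assumption 3 therefore give
$$v_{s+1}\le(1+1/\tau)v_s+2\tau\gamma^2\big(\zeta^2+2\beta^2L\,\mathbb E[f(\bar x_s)-f^*]\big)+\gamma^2\sigma^2.$$
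Since $v_0=0$ and $(1+1/\tau)^\tau\le3$, we get $v_s\le6t^2\zeta^2+3t\gamma\sigma^2+12\beta^2tLF_T$. The condition $\beta tL\le1/7$ then gives
$$V_T\le6t\mathcal E+F_T/4.\tag{10}$$
We verify the conditions of Lemma 6 for $\mathcal D=\frac12\sum_{T<R}F_T$ and $\mathcal N=13Rt\mathcal E$.

Condition (a) follows from (10) and Lemma 4 with $u=x^*$.

For (b), split $\nabla f_i(x^i_s)-g_i^*$ at $\nabla f_i(\bar x_s)$. The Bregman divergences of the $f_i$ between $\bar x_s$ and $x^*$ average to $f(\bar x_s)-f^*$. Thus Lemma 1 and (5) give $\sum_ip_i\mathbb E\|w^i_T\|_\star^2\le4F_T+2V_T$, and (10) applies.

For (c), Lemma 4 shows that the averaged iterates are $(f-f^*,N_T)$-descending with $N_T=2V_T+t\mathcal E$. By (10), $\sum_TN_T\le\mathcal D+\mathcal N$. Bound $\mathbb E\|\bar\Delta_T\|^2$ by (6) with $u=x^*$ in round $0$, and by (7) with $a=0$ and $\varepsilon=\varepsilon_T$ afterwards. Now use (8) and $\mathbb E\|\bar\nu_T\|^2\le t\mathcal E$.

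Apply Lemma 6 and divide by $Rt$. ∎

### A.3 Proof of Theorem 3

We construct an exponentially growing noiseless orbit, show that it tolerates noise, and show that the noisy process reaches it.

**Step 1: A periodic schedule.** Put $\omega_j=\min\{1,tL_j\}$. Let $P_j$ be the power of two in $[6/\omega_j,12/\omega_j)$. The $P_j$ are nondecreasing, and $\sum_j1/P_j>\mathrm{df}/12\ge k$. Each partial sum before index $j$ is a multiple of $1/P_j$, so the partial sums cannot skip $k$. Choose $d'$ with $\sum_{j\le d'}1/P_j=k$.

For $j=1,\dots,d'$, choose a residue class $o_j\bmod P_j$ whose members lie in at most $k-1$ of the earlier classes. Such a class exists, because the earlier covering count is $P_j$-periodic and has mean below $k$. The final count is at most $k$ and has mean $k$, so it equals $k$ everywhere.

Call coordinate $j\le d'$ *due* in round $T$ if $T\equiv o_j\pmod{P_j}$. Exactly $k$ coordinates are due in every round.

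**Step 2: The quadratic.** Let $\lambda=2^{1/P_{d'}}$, and put $a_j=(1+\lambda^{P_j})/P_j$ for $j\le d'$. Then
$$0<a_j\le3/P_j\le\omega_j/2\le1-\exp(-tL_j)\le1-(1-\gamma L_j)^\tau.$$
Hence some $H_j\in(0,L_j]$ satisfies $1-(1-\gamma H_j)^\tau=a_j$. For $j>d'$, take $H_j=L_j$.

Set $f(x)=\frac12\sum_jH_jx_j^2$ and $A=I-(I-\gamma\,\mathrm{diag}(H))^\tau$. In round $T$, worker $i$ compresses
$$v^i_T=e^i_T+Ax_T+\eta^i_T,$$
where the $\eta^i_T$ are i.i.d. nondegenerate Gaussian vectors.

**Step 3: A growing orbit.** For $T\in\mathbb Z$ and $j\le d'$, let $\ell\in\{0,\dots,P_j-1\}$ be such that $j$ is due in round $T+\ell$. Define
$$x^\circ_{T,j}=(-1)^{(T+\ell-o_j)/P_j}\,\frac{\lambda^{T+\ell}}{P_ja_j},\qquad e^\circ_{T,j}=(P_j-1-\ell)\,a_jx^\circ_{T,j}.$$
Set all other coordinates to zero. The vector $v^\circ_T=e^\circ_T+Ax^\circ_T$ satisfies $|v^\circ_{T,j}|=(1-\ell/P_j)\lambda^{T+\ell}$.

For due coordinates this equals $\lambda^T$. For $\ell\ge1$ it is at most
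$$(2/\mathrm e)^{\ell/P_j}\lambda^T\le(1-\theta)\lambda^T,\qquad\text{where }\theta=1-(2/\mathrm e)^{1/P_{d'}}>0.$$
So $\mathrm{Top}_k$ selects exactly the due coordinates. Sending coordinate $j$ clears its memory and multiplies $x_j$ by $1-P_ja_j=-\lambda^{P_j}$. Therefore $(x_T^\circ,e_T^\circ)$, with the same memory at every worker, is a noiseless orbit of (1). It satisfies $\|x^\circ_T\|_\infty\ge\lambda^T/3$.

**Step 4: The orbit tolerates noise.** Consider the linear system in which every worker is forced to send the due coordinates. Its noiseless solutions grow by a factor of at most $C_1\lambda^{T-T'}$ between rounds $T'$ and $T$, where $C_1$ depends on the instance. Indeed, a coordinate $j\le d'$ is a multiple of the reference coordinate once it has been sent, which happens within $P_j$ rounds. For $j>d'$, the value $x_j$ is constant and the memories grow linearly.

Suppose the state at time $0$ is within sup-distance $1$ of $K(x_0^\circ,e_0^\circ)$, and that
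$$\|\eta^i_T\|_\infty\le T+1\qquad\text{for all }i\text{ and all }T\ge0.\tag{11}$$
The series $\sum_T(T+1)\lambda^{-T}$ converges. By superposition, the forced $x_T$ and $v^i_T$ stay within sup-distance $C_2\lambda^T$ of $Kx_T^\circ$ and $Kv_T^\circ$, with $C_2$ independent of $K$.

Take $K=6C_2/\theta$. The due coordinates then remain strictly the largest, so by induction the forced system coincides with (1). Moreover, $\|x_T\|_\infty\ge K\lambda^T/6$.

Event (11) has positive probability, since it is an intersection of independent events of positive probability whose failure probabilities are summable.

**Step 5: Reaching the orbit.** From any state, suitable noise values make all the $v^i$ equal to any prescribed vector. Every vector is a finite sum of vectors with exactly $k$ nonzero entries. Prescribing such vectors in successive rounds moves $x$ to $Kx^\circ_{-1}$. Prescribing $Kv^\circ_{-1}$ next produces the state $K(x^\circ_0,e^\circ_0)$.

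Each prescribed vector has a strict gap after its $k$-th largest magnitude, so $\mathrm{Top}_k$ is continuous there. The construction therefore tolerates small changes in both the starting state and the noise. Gaussian densities are positive, and Step 4 applies after relabeling time. Consequently the event
$$\mathcal A=\Big\{\liminf_T\lambda^{-T}\|x_T\|>0\Big\}$$
has positive probability from every state, uniformly over each compact set of states. Fatou's lemma and strong convexity give the claim about the expected loss.

For the almost-sure claim, put $q=\sqrt{1-k/d}<1$. Then $\|e^i_{T+1}\|\le q(\|e^i_T\|+\|x_T\|+\|\eta^i_T\|)$. The sums $\sum_i\sum_{T'<T}q^{T-T'}\|\eta^i_{T'}\|$ have bounded means, so their lower limit is almost surely finite.

Hence, almost surely on $\{\sup_T\|x_T\|<\infty\}$, the state visits some compact set infinitely often. The conditional probability of $\mathcal A$ given the past then does not tend to zero, so Lévy's zero–one law forces $\mathcal A$. But $\mathcal A$ is incompatible with bounded iterates. Thus $\sup_T\|x_T\|=\infty$ almost surely. ∎

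### A.4 Proof of Theorem 4

Translate so that $x^*=0$. Subtract $\langle g_i^*,\cdot\rangle$ from $f_i$, subtract $g_i^*$ from $u^i$ and $q^i_s$, and subtract $tg_i^*$ from $h^i$. Since $\sum_ip_ig_i^*=0$, the sequences $x,y,e,m$ are unchanged. We may thus assume $\nabla f_i(0)=0$, with initial values $u^i=-g_i^*$ and $h^i=-tg_i^*$, where $g_i^*$ keeps its original value.

The hypotheses imply $\alpha\le\min\{1,tL_j\}$ for every $j$, and $\alpha tL\le1$.

Write $\mathsf A$ for the weighted average over workers. Put $y_\tau=x-t(q_\tau-u)$ and $\bar g=\mathsf A\hat g$, and define
$$W=\mathsf A\,\gamma\sum_{s<\tau}\langle g_s,y_s\rangle,\qquad Y=\mathsf A\Big[\frac1\tau\sum_{s=1}^\tau\|y_s-x\|^2+\|y_\tau-x\|^2\Big],\qquad K=k\,\mathsf A\|e\|_\infty^2 .$$
By Lemma 1 and strong convexity, $\langle g_s,y_s\rangle\ge\max\{\|g_s\|^2_{D^{-1}},\mu\|y_s\|^2\}$.

**Step 1: The local loop.** We have $g_s=q_{s+1}+\tau(q_{s+1}-q_s)$ and $x-y_{s+1}=t(q_{s+1}-u)$. Expanding squares and telescoping gives
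$$2\gamma\sum_{s<\tau}\langle g_s,x-y_{s+1}\rangle=\frac{t^2}\tau\sum_{s=1}^\tau\big(\|q_s\|^2-\|u\|^2+\|q_s-u\|^2\big)+\|y_\tau-x\|^2+\sum_{s<\tau}\|y_{s+1}-y_s\|^2.$$
Young's inequality and $\gamma L\le1$ give
$$2\gamma\langle g_s,y_{s+1}\rangle\ge\gamma\langle g_s,y_s\rangle-\|y_{s+1}-y_s\|^2.$$
Add these relations, apply Jensen's inequality to $u^+$, and average over workers:
$$2t\langle\bar g,x\rangle\ge W+Y+t^2\mathsf A\big(\|u^+\|^2-\|u\|^2\big).\tag{12}$$
Also $\hat g-u=(u^+-u)+(q_\tau-u)$, so
$$t^2\mathsf A\|\hat g-u\|^2\le2Y.\tag{13}$$

**Step 2: The virtual model.** The point $z=x+(t\bar u-\bar e)/8$ satisfies $z^+=z-t\bar g/8$. Let $\Psi=8\|z\|^2+t^2\mathsf A\|u\|^2$. By (12),
$$\Psi^+-\Psi\le-W-Y+\tfrac t4\langle\bar g,\bar e\rangle+\tfrac{t^2}8\big(\|\bar g\|^2-2\langle\bar g,\bar u\rangle\big).$$
The last bracket is at most $-\frac12\|\bar g\|^2+2\|\bar g-\bar u\|^2$. By (3) and (5),
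$$\tfrac t4\langle\bar g,\bar e\rangle\le\tfrac14\rho K+\tfrac1{16}\big(t^2\|\bar g\|^2+W\big).$$
The terms in $\|\bar g\|^2$ cancel, and (13) gives
$$\Psi^+-\Psi\le-\tfrac12(W+Y)+\tfrac14\rho K.\tag{14}$$

**Step 3: The drift correction.** The vector $u^+$ is a convex combination of $u$ and the $g_s$. The weight of $u$ is $1-(\frac\tau{\tau+1})^\tau\le\frac23$, and each $g_s$ has weight at most $1/\tau$. For $U=\mathsf A\|tu\|_\star^2$, Jensen's inequality and (5) give
$$U^+-U\le-\tfrac13U+W,\qquad\mathsf A\|\Delta\|_\star^2\le3(W+U^++U)\le6W+5U.\tag{15}$$

**Step 4: The virtual shift.** The vector $\tilde h=h+\alpha e$ satisfies $\tilde h^+=(1-\alpha)\tilde h+\alpha(\Delta+\alpha e)$. Since $\alpha\le tL_j$, we have $\mathsf A\|\alpha e\|_\star^2\le\rho K$. For $G=\mathsf A\|\tilde h\|_\star^2$, it follows that
$$(G^+-G)/\alpha\le-G+12W+10U+2\rho K,\qquad\mathsf A\|h\|_\star^2\le2G+2\rho K.\tag{16}$$

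**Step 5: The error memory.** Let $Q=\mathsf A\|e_S\|^2+K/2$. Since $|J|\le k/2$, Lemma 3 applies to $S$. With (3) and Young's inequality it gives
$$Q^+\le\mathsf A\|e_S\|^2+\tfrac18K+(1+8\rho)\,\mathsf A\|\Delta-h\|_\star^2.$$
Using $1+8\rho\le2$, (15) and (16), we obtain
$$Q^+-Q\le-\tfrac38K+24W+20U+8G+8\rho K.\tag{17}$$

**Step 6: Contraction.** Define $\mathcal L=1000\Psi+Q+9G/\alpha+333U$. Adding (14)–(17) with these weights gives
$$\mathcal L^+-\mathcal L\le-35W-500Y-U-G-\big(\tfrac38-276\rho\big)K\le-\tfrac1{11}(W+Y+U+G+K).$$
To compare the right side with $\mathcal L$, we use three bounds:

- $\alpha\|x\|^2\le2W+2Y$, by strong convexity and $\|x\|^2\le2\|y_s\|^2+2\|y_s-x\|^2$;
- $\alpha t^2\mathsf A\|u\|^2\le2W+4Y$, by (13), $t^2\mathsf A\|\hat g\|^2\le tLW$ and $\alpha tL\le1$;
- $\alpha\,\mathsf A\|e\|^2\le K$, because $\alpha d\le\mathrm{df}\le k$.

Together they give $\alpha\mathcal L\le C(W+Y+U+G+K)$. Hence $\mathcal L^+\le(1-c\alpha)\mathcal L$.

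Finally, $\|\bar e\|^2\le Q$ because $|J|\le k/2$, so $\|x\|^2\le C\mathcal L$. Initially $e^i=0$ and $\bar u=0$. Also $t^2\mathsf A\|u\|^2\le t^2L\Gamma\le\Gamma/\mu$ and $U=G\le t\Gamma$. Therefore $\mathcal L_0\le C(r_0^2+\Gamma/\mu)$. Since $\alpha=\mu\gamma\tau$, the theorem follows. ∎
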